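# A short proof of the convergence rate of a smoothness estimator for nonstationary Gaussian random fields observed along a curve

Claude

*Autonomous unpublished manuscript*

**Abstract:** Wen, Sun and Loh (2021) estimate the smoothness parameter $\nu$ of a nonstationary Gaussian random field of Matérn type from $n$ stratified observations on a smooth simple curve, without a known upper bound for $\nu$. Their main theorem gives strong consistency and a mean absolute error of order $(\omega_n/n)^{1/2}+\omega_n^{-1}$, where $\omega_n\asymp n^\xi$, $0<\xi<1$, is the lag. This article gives a short proof for every $\nu>0$. The proof needs fewer derivatives and replaces $\omega_n^{-1}$ by $\omega_n^{-2}$. With $\omega_n\asymp n^{1/5}$, the same estimator therefore has error $O(n^{-2/5})$, compared with the earlier bound $O(n^{-1/3})$.

**MSC2020 subject classifications:** Primary 62M30; secondary 62F12.

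**Keywords and phrases:** Divided difference, fixed-domain asymptotics, quadratic variation, smoothness estimation, stratified design.

## 1. Introduction

Consider a Gaussian random field $X$ on $\mathbb R^d$ with mean function $m$ and covariance function
$$
K(\mathbf x,\mathbf y)=\rho_0(\mathbf x,\mathbf y)+\beta_\nu(\mathbf x,\mathbf y)\,G_\nu\Big(\sqrt{(\mathbf x-\mathbf y)'A(\mathbf x,\mathbf y)(\mathbf x-\mathbf y)}\Big).\tag{1}
$$
Here $\nu>0$, the function $\beta_\nu$ has no zeros, and $A(\mathbf x,\mathbf y)$ is symmetric and positive definite. Also $G_\nu(0)=0$, and for $x>0$,
$$
G_\nu(x)=\begin{cases}x^{2\nu},&\nu\notin\mathbb Z_+,\\ x^{2\nu}\log x,&\nu\in\mathbb Z_+.\end{cases}
$$
The isotropic Matérn covariance has this form, as does the nonstationary version of Paciorek and Schervish [11].

Wen, Sun and Loh [13] estimate $\nu$ from one realization of $X$, observed at irregularly spaced sites on a curve. A ratio of two $\ell$th-order quadratic variations gives an estimator $\hat\nu_{n,\ell}$, and selecting $\ell$ from the data gives an estimator $\hat\nu_n$. Their main result, Theorem 3 of [13], establishes the strong consistency and a convergence rate of $\hat\nu_n$ under a stratified design. Our purpose is to prove that theorem by a shorter route.

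For equally spaced data, estimators of this kind are studied by Istas and Lang [6] and Kent and Wood [8]. Blanke and Vial [1] use divided differences on an interval and select their order by a threshold. Loh [9] treats irregularly spaced data from stationary fields, including first- and second-order variations along a planar curve, and [10] treats Matérn fields sampled in a cube. Castruccio [2, 3] has recently developed spectral and likelihood methods for stationary fields. These works do not cover $\hat\nu_n$ under (1), and we know of no proof of the theorem other than the original one.

As in [9, 13], we compute the mean of a quadratic variation and bound a sum of squared covariances, separating nearby from distant pairs. Four changes shorten the argument.

1. Factoring $s-t$ out of the chord $\gamma(s)-\gamma(t)$ turns the singular part of the covariance into a smooth multiple of $G_\nu(|s-t|)$. The derivative calculations behind Propositions 2 and 3 of [13] are then unnecessary.
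2. Using chord length as a coordinate gives one bound on the filter (Lemma 4). It replaces the series inversion in Lemma 3 of [13] and the repeated bivariate expansions built on it.
3. The leading constant is nonzero by Rolle's theorem. This fact is checked by computer for $\ell\le10$ in [9], and proved through Laplace and Fourier representations in Appendix E of [13].
4. Since $0\le\hat\nu_n\le n$, it suffices to study $\hat\nu_n$ on a single event of probability $1-O(n^{-2})$. Orders that are too low then need only an upper bound. We can omit their limit theory, together with sample path regularity, spectral norm estimates and logarithmic moments.

The tools are classical. The factorization is Hadamard's lemma, the count of zeros is in [12], and the equivalence of Gaussian moments is in [7]. The boundedness of $\hat\nu_n$ is already used in [13] to handle orders that are too high. No result of [13] is assumed.

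Section 2 gives the conditions and three lemmas. Section 3 defines the estimators and states the theorems, the main one being Theorem 3. Appendices A to C contain its complete proof. Appendix D is a complement that recovers the fixed-order result, Theorem 2 of [13]. Only the stratified design is considered.

## 2. Some preliminary results

We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_p$ for the norm of $L^p(\mathbb P)$. The quantity $\|f\|_{C^k(I)}$ is the largest supremum norm on $I$ among the derivatives of $f$ of orders $0,\dots,k$. Put
$$
r=\lceil2\nu\rceil+1 .
$$

**Condition 1.** The functions $m$, $\rho_0$, $\beta_\nu$ and the entries of $A$ are of class $C^r$.

**Condition 2.** The curve $\gamma:\mathbb R\to\mathbb R^d$ is injective and of class $C^{r+1}$, with $\|\gamma^{(1)}\|\equiv1$.

Both follow from Conditions 1 to 3 of [13]. The bounds imposed there on higher derivatives of $\rho_0$ away from the diagonal are not needed. Conditions 1 and 2 are in force throughout.

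Define $g(s,t)=\int_0^1\gamma^{(1)}(t+v(s-t))\,dv$. Then $g$ is of class $C^r$ and
$$
\gamma(s)-\gamma(t)=(s-t)g(s,t),\qquad \|g(t,t)\|=1.\tag{2}
$$
As $\gamma$ is injective, $g$ never vanishes.

Let $\iota=1$ if $\nu\in\mathbb Z_+$ and $\iota=0$ otherwise. In both cases $\iota|s-t|^{2\nu}$ is a polynomial, and
$$
G_\nu(\eta x)=\eta^{2\nu}\{G_\nu(x)+\iota x^{2\nu}\log\eta\},\qquad x\ge0,\ \eta>0.\tag{3}
$$
Set $Y(t)=X(\gamma(t))$ and $S(s,t)=\mathbb E\{Y(s)Y(t)\}$. Working with uncentered moments avoids a separate treatment of the mean.

**Lemma 1.** *There are $R,b\in C^r(\mathbb R^2)$, with $b$ nowhere zero, such that*
$$
S(s,t)=R(s,t)+b(s,t)G_\nu(|s-t|).
$$
*In particular, $B=L^{-1}\int_0^Lb(t,t)\,dt$ is nonzero for any $L>0$.*

For $\ell\in\mathbb Z_+$ and $x=(x_0,\dots,x_\ell)$ with distinct coordinates, define
$$
c_k(x)=\frac{\ell!}{\prod_{j\ne k}(x_k-x_j)},\qquad H(x)=\sum_{j\ne k}c_j(x)c_k(x)G_\nu(|x_j-x_k|).
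$$
These functions are smooth near $\mathbf e=(0,1,\dots,\ell)$. Comparing coefficients of degree $\ell$ in Lagrange's interpolation formula gives
$$
\sum_{k=0}^\ell c_k(x)P(x_k)=0\qquad\text{for every polynomial $P$ of degree less than }\ell.\tag{4}
$$

**Lemma 2.** *If $0<\nu<\ell$, then $H(\mathbf e)\ne0$.*

**Lemma 3.** *Let $(Z_i)$ be a Gaussian vector with arbitrary mean, and let $V=\sum_iZ_i^2$. For $p\ge2$ there is a constant $C_p$, depending only on $p$, such that*
$$
\|V-\mathbb EV\|_p^2\le C_p\sum_{i,j}(\mathbb EZ_iZ_j)^2.
$$

## 3. Stratified design

Fix $L>0$. The data are $X_i=Y(t_i)$, where
$$
t_i=(i-1+\delta_i)L/n,\qquad 0\le\delta_i<1,\quad i=1,\dots,n.\tag{5}
$$
The $\delta_i$ are nonrandom and may depend on $n$. Let $\omega=\omega_n$ be a positive integer with $\omega\asymp n^\xi$ for some $\xi\in(0,1)$, and write
$$
h=\omega/n,\qquad\lambda=\log(1/h),\qquad\varepsilon_n=h^{1/2}+\omega^{-2}.
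$$
All estimates below are for sufficiently large $n$. Neither the threshold for $n$ nor the constants, written $C$ or $O(\cdot)$, depend on the $\delta_i$ or on the indices of the sites.

### 3.1. Higher-order quadratic variations

Fix $\ell\in\mathbb Z_+$ and $\theta\in\{1,2\}$. For $1\le i\le n'=n-\theta\ell\omega$ and $0\le k\le\ell$, put
$$
s_{ik}=t_{i+\theta\omega k},\qquad d_i=\big(\|\gamma(s_{ik})-\gamma(t_i)\|\big)_{k=0}^\ell .
$$
The increments of [13], and their quadratic variation divided by $n$, are
$$
\nabla_{\theta,\ell}X_i=\sum_{k=0}^\ell c_k(d_i)Y(s_{ik}),\qquad \bar V_{\theta,\ell}=\frac1n\sum_{i=1}^{n'}(\nabla_{\theta,\ell}X_i)^2 .
$$

We rescale by $\eta=\theta Lh$. Let $x_i$ have coordinates $x_{ik}=(s_{ik}-t_i)/\eta$. By (5) and (2),
$$
x_{ik}=k+\frac{\delta_{i+\theta\omega k}-\delta_i}{\theta\omega},\qquad d_i/\eta=x_i+O(h).\tag{6}
$$
Hence $c_k(d_i/\eta)=c_k(x_i)+O(h)=O(1)$. Define
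$$
D_if=\sum_{k=0}^\ell c_k(d_i/\eta)f(s_{ik}),\qquad I_i=[t_i,s_{i\ell}],
$$
so that $D_iY=\eta^\ell\nabla_{\theta,\ell}X_i$. For a function $f(s,t)$, the expression $D_iD_jf$ means that $D_i$ acts on $s$ and $D_j$ acts on $t$.

**Lemma 4.** *Let $\kappa=\min(2\ell,r)$. For every $f\in C^\kappa(I_i\times I_j)$,*
$$
|D_iD_jf|\le Ch^\kappa\|f\|_{C^\kappa(I_i\times I_j)} .
$$

The next theorem contains all that the main proof needs about quadratic variations.

**Theorem 1.** *Assume Conditions 1 and 2, and fix $p\ge2$.*

*(a) If $\ell\le\nu+1/4$, then*
$$
\mathbb E\bar V_{\theta,\ell}=O(h^{-1/2}),\qquad\|\bar V_{\theta,\ell}-\mathbb E\bar V_{\theta,\ell}\|_p=O(\lambda^{1/2}).
$$

*(b) If $\ell>\nu+1/4$, then $\Lambda=BH(\mathbf e)$ is positive, and $W_\theta=(\theta Lh)^{2\ell-2\nu}\bar V_{\theta,\ell}/\Lambda$ satisfies*
$$
\|W_\theta-1\|_p=O(\varepsilon_n).
$$

### 3.2. Estimating the smoothness parameter $\nu$

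The fixed-order estimator of [13] is
$$
\hat\nu_{n,\ell}=\max\{\ell+\log_4(\bar V_{2,\ell}/\bar V_{1,\ell}),\,0\}.\tag{7}
$$

**Theorem 2.** *Assume Conditions 1 and 2, and fix $\ell$. Then $\hat\nu_{n,\ell}\to\min(\nu,\ell)$, almost surely if $\nu\ne\ell$ and in probability if $\nu=\ell$. Uniformly in the $\delta_i$,*
$$
\mathbb E(\hat\nu_{n,\ell}-\nu)^2=O(\omega^{-4}+v_n),\qquad
v_n=\begin{cases}h,&\nu<\ell-1/4,\\ h\lambda,&\nu=\ell-1/4,\\ h^{4\ell-4\nu},&\ell-1/4<\nu<\ell,\\ \lambda^{-2},&\nu=\ell,\\ 1,&\nu>\ell.\end{cases}
$$

To select the order, take positive integers $M_n\to\infty$ with $M_n=o(n/\omega_n)$. Let $\ell_0$ be the least $\ell\in\{1,\dots,M_n\}$ for which
$$
\bar V_{1,\ell}\ge h^{-1/2}\lambda\qquad\text{and}\qquad\hat\nu_{n,\ell}\le\ell-1/4.\tag{8}
$$
Set $\hat\nu_n=\hat\nu_{n,\ell_0}$, or $\hat\nu_n=M_n$ if there is no such $\ell$. This is the estimator defined through (18) of [13].

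**Theorem 3.** *Assume Conditions 1 and 2. Then $\hat\nu_n\to\nu$ almost surely. More precisely, $\sup_\delta\mathbb P(|\hat\nu_n-\nu|>y)=O(n^{-2})$ for every $y>0$, where $\delta$ ranges over $[0,1)^n$. Moreover,*
$$
\sup_\delta\mathbb E|\hat\nu_n-\nu|=O\{(\omega_n/n)^{1/2}+\omega_n^{-2}\}.
$$
*This bound is $O(n^{-1/3})$ when $\omega_n\asymp n^{1/3}$, and $O(n^{-2/5})$ when $\omega_n\asymp n^{1/5}$.*

Theorems 2 and 3 imply the theorems with the same numbers in [13]. The proof of Theorem 3 does not use Theorem 2.

## Appendix A: Proofs of Lemmas 1 to 4

**Proof of Lemma 1.** The function $q(s,t)=g(s,t)'A(\gamma(s),\gamma(t))g(s,t)$ is positive and of class $C^r$. By (2), the argument of $G_\nu$ in $K(\gamma(s),\gamma(t))$ is $\sqrt q\,|s-t|$. Thus (3) gives the decomposition with
$$
b=\beta_\nu(\gamma(s),\gamma(t))\,q^\nu,\qquad R=\rho_0(\gamma(s),\gamma(t))+m(\gamma(s))m(\gamma(t))+\tfrac12\iota|s-t|^{2\nu}\,b\log q .
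$$
Being continuous and nowhere zero, $b$ has constant sign, so $B\ne0$. □

**Proof of Lemma 2.** A nontrivial linear combination of $\ell$ distinct real exponentials has at most $\ell-1$ real zeros, counted with multiplicity ([12], Part V). To see this, divide by one exponential, differentiate, and use Rolle's theorem and induction.

Apply this to
$$
F(z)=\sum_{j\ne k}c_j(\mathbf e)c_k(\mathbf e)|j-k|^{2z}.
$$
It is a combination of $1^{2z},\dots,\ell^{2z}$ whose last coefficient is $2c_0(\mathbf e)c_\ell(\mathbf e)\ne0$. For $z=1,\dots,\ell-1$, we may include the terms $j=k$ and expand $(j-k)^{2z}$. Every monomial has degree less than $\ell$ in $j$ or in $k$, so $F(z)=0$ by (4).

These $\ell-1$ zeros must therefore be simple, and there are no others. Finally, $H(\mathbf e)=F(\nu)$ if $\nu\notin\mathbb Z_+$, and $H(\mathbf e)=F^{(1)}(\nu)/2$ if $\nu\in\mathbb Z_+$. □

**Proof of Lemma 3.** The Gaussian fourth moment formula gives
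$$
\operatorname{Cov}(Z_i^2,Z_j^2)=2(\mathbb EZ_iZ_j)^2-2(\mathbb EZ_i)^2(\mathbb EZ_j)^2\le2(\mathbb EZ_iZ_j)^2 .
$$
This proves the case $p=2$. Every polynomial $P$ of degree at most two in jointly Gaussian variables satisfies $\|P\|_p\le C_p\|P\|_2$, with $C_p$ depending only on $p$ ([7], Theorem 5.10). Take $P=V-\mathbb EV$. □

**Proof of Lemma 4.** Put $\chi_t(s)=(s-t)\|g(s,t)\|$, which equals $\|\gamma(s)-\gamma(t)\|$ for $s\ge t$. It is of class $C^r$ in $(s,t)$, and $\chi_t^{(1)}(t)=1$. By compactness there is $a>0$ such that $\chi_t^{(1)}\ge1/2$ on $[t,t+a]$ for all $t\in[0,L]$. On these intervals $\chi_t$ has an inverse whose derivatives up to order $r$ are bounded uniformly in $t$. Since $M_nh\to0$, this also shows that the coefficients $c_k(d_i)$ are well defined for all $\ell\le M_n$.

Let $1\le k\le\min(\ell,r)$ and $\phi\in C^k(I_i)$. Taylor's theorem for $\phi\circ\chi_{t_i}^{-1}$ at $0$ gives a polynomial $P$ of degree less than $k$ such that
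$$
\phi=P\circ\chi_{t_i}+O(h^k\|\phi\|_{C^k(I_i)})\qquad\text{on }I_i .
$$
By (4), $D_i(P\circ\chi_{t_i})=0$. The coefficients of $D_i$ are bounded, so $|D_i\phi|\le Ch^k\|\phi\|_{C^k(I_i)}$.

Apply this in $s$ with $k=\lceil\kappa/2\rceil$, and then in $t$ with $k=\lfloor\kappa/2\rfloor$, noting that $D_j$ commutes with differentiation in $s$. □

## Appendix B: Proof of Theorem 1

Write $Z_i=D_iY$ and $\bar V=\bar V_{\theta,\ell}=n^{-1}\eta^{-2\ell}\sum_iZ_i^2$.

**Step 1: fluctuations.** Let $\ell$ be arbitrary, and fix $\alpha>0$ with $\alpha\ge\kappa-2\nu$. We claim that
$$
|\mathbb EZ_iZ_j|\le Ch^\kappa(h+|i-j|/n)^{-\alpha}.\tag{9}
$$
Since $\mathbb EZ_iZ_j=D_iD_jS$, Lemma 1 and (3) give
$$
\mathbb EZ_iZ_j=\eta^{2\nu}D_iD_j\big[b\,G_\nu(|s-t|/\eta)\big]+(\log\eta)\,D_iD_j\big[\iota b|s-t|^{2\nu}\big]+D_iD_jR.\tag{10}
$$
By Lemma 4, the last two terms are together $O(h^\kappa\lambda^\iota)$. If $|i-j|\le6\ell\omega$, then $|s-t|/\eta$ is bounded on $I_i\times I_j$, so the first term is $O(h^{2\nu})$. Both bounds are $O(h^{\kappa-\alpha})$, which proves (9) for these pairs.

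If $|i-j|>6\ell\omega$, then $|s-t|\ge L|i-j|/(2n)$ on $I_i\times I_j$. On $(0,L]$, the derivative $G_\nu^{(k)}(x)$ is $O(1+|\log x|)$ for $k\le2\nu$, and is a constant multiple of $x^{2\nu-k}$ for $k>2\nu$. It is therefore $O(x^{-\alpha})$ for all $k\le\kappa$. Lemma 1 now yields
$$
\|S\|_{C^\kappa(I_i\times I_j)}\le C(|i-j|/n)^{-\alpha},
$$
and (9) follows from Lemma 4.

Insert (9) in Lemma 3 and compare the sum with an integral, using $h\ge1/n$. This gives
$$
\|\bar V-\mathbb E\bar V\|_p^2\le Ch^{2\kappa-4\ell}\int_0^1(h+x)^{-2\alpha}\,dx.\tag{11}
$$

**Step 2: the mean.** Let $\ell>\nu$ and $b_i=b(t_i,t_i)$. Taking $j=i$ in (10) and using (6), we get
$$
\eta^{-2\nu}\mathbb EZ_i^2=b_iH(x_i)+O(h+h^{\kappa-2\nu}\lambda^\iota).
$$
Also $n^{-1}\sum_{i\le n'}b_i=B+O(h)$. The estimate $H(x_i)=H(\mathbf e)+O(\omega^{-1})$ would already give the rate in [13]. For the sharper rate, keep one more term:
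$$
H(x_i)=H(\mathbf e)+\frac1{\theta\omega}\sum_{k=0}^\ell\partial_kH(\mathbf e)(\delta_{i+\theta\omega k}-\delta_i)+O(\omega^{-2}).
$$
For $0\le v\le\theta\ell\omega$ we have $b_{i-v}-b_i=O(h)$, so shifting the index gives
$$
\sum_{i=1}^{n'}b_i(\delta_{i+v}-\delta_i)=\sum_{i=v+1}^{n'}(b_{i-v}-b_i)\delta_i+O(\omega)=O(\omega).
$$
The linear terms thus contribute only $O(1/n)$ to $n^{-1}\sum_ib_iH(x_i)$. Consequently
$$
\eta^{2\ell-2\nu}\,\mathbb E\bar V=\Lambda+O(\omega^{-2}+h+h^{\kappa-2\nu}\lambda^\iota).\tag{12}
$$
The left side is nonnegative and the error tends to zero. Since $\Lambda=BH(\mathbf e)\ne0$ by Lemmas 1 and 2, we conclude that $\Lambda>0$.

**Step 3: conclusion.** If $\ell\le\nu+1/4$, then $\kappa=2\ell$ and we may take $\alpha=1/2$. Part (a) follows from (9) with $j=i$ and from (11).

If $\ell>\nu+1/4$, take $\alpha=\kappa-2\nu$, which exceeds $1/2$. The error in (12) is then $O(\varepsilon_n)$. The integral in (11) is $O(h^{1-2\alpha})$, so $\|W_\theta-\mathbb EW_\theta\|_p^2=O(h)$. This proves (b). □

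## Appendix C: Proof of Theorem 3

Let $\ell_*$ be the least integer greater than $\nu+1/4$, and let $W_1,W_2$ be as in Theorem 1(b) for $\ell=\ell_*$. By (7),
$$
\hat\nu_{n,\ell_*}=\max\{\nu+\log_4(W_2/W_1),\,0\}.\tag{13}
$$
Choose $\tau\in(0,1/2)$ so small that $\nu+\log_4\{(1+\tau)/(1-\tau)\}\le\ell_*-1/4$. Define the event
$$
E_n=\bigcap_{\theta=1,2}\{|W_\theta-1|\le\tau\}\ \cap\bigcap_{1\le\ell<\ell_*}\{|\bar V_{1,\ell}-\mathbb E\bar V_{1,\ell}|\le h^{-1/2}\}.
$$
Both $\varepsilon_n$ and $h\lambda$ are bounded by negative powers of $n$. For a sufficiently large fixed $p$, Theorem 1 and Markov's inequality therefore give
$$
\mathbb P(E_n^c)\le C\{\varepsilon_n^p+(h\lambda)^{p/2}\}=O(n^{-2}).
$$

Suppose that $n$ is large and $E_n$ occurs. Every $\ell<\ell_*$ fails (8), because $\bar V_{1,\ell}\le Ch^{-1/2}<h^{-1/2}\lambda$. On the other hand, $2\ell_*-2\nu>1/2$, so
$$
\bar V_{1,\ell_*}\ge\tfrac12\Lambda(Lh)^{2\nu-2\ell_*}\ge h^{-1/2}\lambda .
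$$
Also $\hat\nu_{n,\ell_*}\le\ell_*-1/4$ by (13) and the choice of $\tau$. As $\ell_*\le M_n$, it follows that $\ell_0=\ell_*$ on $E_n$.

Whether or not $E_n$ occurs, the selection rule ensures that $0\le\hat\nu_n\le M_n\le n$. Using (13) and $|\log w|\le2|w-1|$ for $w\ge1/2$, we obtain
$$
|\hat\nu_n-\nu|\le2|W_1-1|+2|W_2-1|+(n+\nu)\mathbf 1_{E_n^c}.
$$
Taking expectations gives $\mathbb E|\hat\nu_n-\nu|=O(\varepsilon_n+n^{-1})=O(\varepsilon_n)$. For fixed $y>0$, the same inequality gives
$$
\mathbb P(|\hat\nu_n-\nu|>y)\le Cy^{-p}\varepsilon_n^p+\mathbb P(E_n^c)=O(n^{-2}).
$$
Both bounds are uniform in the $\delta_i$. Almost sure convergence follows from the Borel–Cantelli lemma. □

## Appendix D: Proof of Theorem 2

In each case below we check that $\mathbb E\bar V_{\theta,\ell}>0$ for large $n$. Put
$$
T_\theta=\bar V_{\theta,\ell}/\mathbb E\bar V_{\theta,\ell},\qquad\Delta=\ell-\nu+\log_4(\mathbb E\bar V_{2,\ell}/\mathbb E\bar V_{1,\ell}).
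$$
The variable $T_\theta$ is a convex combination of squares of Gaussian variables $\zeta$ with $\mathbb E\zeta^2=1$. Such a variable has either $\operatorname{Var}\zeta\ge1/2$ or $|\mathbb E\zeta|\ge2^{-1/2}$. Its density on $[-1/2,1/2]$ is thus bounded by an absolute constant, and $\mathbb E|\zeta|^{-1/2}\le C$. Jensen's inequality gives $\mathbb ET_\theta^{-1/4}\le C$.

For $w>0$ we have $|\log w|\le C|w-1|(1+w^{-1/16})$. Hence (7) and the Cauchy–Schwarz inequality yield
$$
\|\hat\nu_{n,\ell}-\nu\|_2\le|\Delta|+C\|T_1-1\|_4+C\|T_2-1\|_4.\tag{14}
$$

**Case 1: $\nu<\ell$.** By (12), the means are positive and $\Delta=O(\omega^{-2}+v_n^{1/2})$. By (11) with $\alpha=\kappa-2\nu$, we have $\|T_\theta-1\|_p^2=O(v_n)$ for every $p\ge2$. The rate follows from (14). Taking $p$ large and using the Borel–Cantelli lemma gives $T_\theta\to1$, and hence $\hat\nu_{n,\ell}\to\nu$, almost surely.

In the remaining cases $\kappa=2\ell$, and (11) with $\alpha=1/4$ gives
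$$
\|\bar V_{\theta,\ell}-\mathbb E\bar V_{\theta,\ell}\|_4=O(1).\tag{15}
$$

**Case 2: $\nu=\ell$.** For $j=i$, the first and last terms of (10) are $O(h^{2\ell})$. By (6), the middle term is
$$
\eta^{2\ell}(\log\eta)\{b_iF(\ell)+O(h+\omega^{-1})\},
$$
and the proof of Lemma 2 shows that $F(\ell)\ne0$. Thus $\mathbb E\bar V_{\theta,\ell}=-BF(\ell)\lambda+O(1)\asymp\lambda$. Together with (15), this makes the right side of (14) $O(1/\lambda)$.

**Case 3: $\nu>\ell$.** By Lemma 1, $S$ has locally Hölder continuous derivatives of order $2\ell$. We use the mean square differentiability criterion ([4], Chapter 5): if $S\in C^{2\ell}$, then $Y$ is a $C^\ell$ map into $L^2(\mathbb P)$ and
$$
\mathbb E\{Y^{(\ell)}(s)Y^{(\ell)}(t)\}=\partial_s^\ell\partial_t^\ell S(s,t).
$$
So $Y^{(\ell)}$ is Hölder continuous on $[0,L]$ with some exponent $\sigma\in(0,1]$, as a map into $L^2(\mathbb P)$. By the chain rule,
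$$
U(t):=(Y\circ\chi_t^{-1})^{(\ell)}(0)=Y^{(\ell)}(t)+\sum_{k<\ell}\pi_k(t)Y^{(k)}(t),\tag{16}
$$
where the $\pi_k$ are polynomials in $\chi_t^{(j)}(t)$, $j\le\ell$, and hence of class $C^{r-\ell}$.

The Hermite–Genocchi formula [5] says that $\ell!$ times an $\ell$th divided difference is an average of the $\ell$th derivative over the interval spanned by the nodes. Therefore $\|\nabla_{\theta,\ell}X_i-U(t_i)\|_2=O(h^\sigma)$. Since the variables are Gaussian and $U$ is also $\sigma$-Hölder, for every $p\ge2$,
$$
\|\bar V_{\theta,\ell}-J\|_p=O(h^\sigma),\qquad J=\frac1L\int_0^LU(t)^2\,dt .
$$
In particular, $\bar V_{\theta,\ell}\to J$ almost surely.

To show that $\mathbb EJ>0$, we borrow the differential equation argument from the proof of Theorem 1(c) in [13]. If $\mathbb EJ=0$, then $U\equiv0$, and repeated differentiation of (16) makes $Y$ a $C^r$ map on $[0,L]$. Then $S$ is of class $C^r$ on $[0,L]^2$, and so is $G_\nu(|s-t|)=(S-R)/b$. This is impossible because $r>2\nu$.

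Thus $\mathbb E\bar V_{\theta,\ell}\to\mathbb EJ>0$, and (14) and (15) give the bound $O(1)$. Finally, Fatou's lemma and $\mathbb ET_1^{-1/4}\le C$ show that $J>0$ almost surely. Hence $\bar V_{2,\ell}/\bar V_{1,\ell}\to1$ and $\hat\nu_{n,\ell}\to\ell$ almost surely. □
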